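# THE CONDITION NUMBER OF THE GRAM MATRIX AT MINIMUM ENERGY POINTS ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points that minimize the Coulomb energy on the sphere are well distributed, yet computations show that they can be very poor nodes for polynomial interpolation. We prove that this failure is systematic. Let $N$ points on $\mathbb S^2$ minimize the Riesz $s$-energy for a fixed $s>-2$, and form the Gram matrix of the spherical harmonics of degree at most $t$ at these points. If $1\le N/(t+1)^2\le\beta_0<2\sqrt3/\pi$ and $t$ is large, then a positive proportion of its eigenvalues lie below $\exp(-N^c)$, where $c=c(s)>0$. The condition number is therefore at least $\exp(N^c)$, and reweighting the points does not remove this growth. Interpolation at these points, if it is defined for infinitely many degrees, diverges for some $C^\infty$ function. We also find the limiting distribution of the eigenvalues. It is concentrated at 1 exactly when the limit of $N/(t+1)^2$ is at least $2\sqrt3/\pi$. The proofs rest on the universal optimality of the triangular lattice, established in a 2026 preprint of OpenAI.

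**Key words:** Condition number, Gram matrix, spherical harmonics, interpolation, least squares, Riesz energy, Thomson problem, triangular lattice.

## 1. Introduction

Let $\mathbb P_t$ be the space of polynomials of degree at most $t$ on the unit sphere $\mathbb S^2\subset R^3$. Its dimension is $n=(t+1)^2$. Fix a real basis of $\mathbb P_t$ that is orthonormal for the normalized surface measure. For $Z_N=\{z_1,\dots,z_N\}\subset\mathbb S^2$ with $N\ge n$, let $Y\in R^{n\times N}$ contain the values of this basis at the points, and put

$$A_t(Z_N)=\frac1N YY^T,\qquad G_t(Z_N)=\frac1N Y^TY,\qquad \beta=\frac Nn .$$

The two matrices have the same nonzero eigenvalues, and their trace is $n$. The condition number $\kappa(A_t)=\lambda_1(A_t)/\lambda_n(A_t)\in[1,\infty]$ governs the stability of interpolation ($\beta=1$) and of least squares approximation ($\beta>1$).

A standard way to choose the points is to minimize the Riesz energy

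$$E_s(Z_N)=\sum_{i\ne j}k_s(|z_i-z_j|),\qquad k_s(r)=\frac{r^{-s}-1}{s},\quad k_0(r)=-\log r, \tag{1.1}$$

where $s>-2$. The case $s=1$ is the Thomson problem, and $s=0$ is the setting of Smale's seventh problem. We define the *energy excess* by

$$e_s(Z_N)=N^{-1-s/2}\big(E_s(Z_N)-\min E_s\big),$$

where the minimum is over all $N$-point configurations. We call $Z_N$ an *equilibrium* if the tangential gradient of $E_s$ with respect to $z_i$ vanishes whenever $z_i$ differs from all the other points. Every local minimizer is an equilibrium. A *minimum energy system* is a global minimizer, so it is an equilibrium with $e_s=0$.

On the circle, minimum energy points are equally spaced and the Gram matrix is the identity. On the sphere they were proposed as cubature nodes by Fliege and Maier [5], but Womersley and Sloan [18] found them unreliable for interpolation. Chen, Womersley and Ye [1, section 4.2] compared four families of points with $N=n$. The condition numbers grew slowly for extremal (maximum determinant) systems and for points optimized for $\kappa$. For minimum energy systems they could be very large, and the authors singled this out as the main surprise of the comparison.

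The known obstructions do not explain this difference, because they apply to all point sets. Marzo [8] proved necessary density conditions for stable sampling and interpolation on spheres. Ortega-Cerdà [10] showed that the disk has no Riesz basis of exponentials, and Huang [6] showed that stability on the sphere cannot be uniform as $\beta\to1$. On the other hand, extremal systems have Lagrange polynomials bounded by 1 (see [14]), which gives $\kappa\le N^3$. We know of no earlier theorem that separates minimum energy systems from them.

In this paper we show that the gap is superpolynomial, and we count the eigenvalues responsible for it. Put $\beta_*=2\sqrt3/\pi=1.1026\ldots$ and

$$p(\beta)=\frac3\pi(2\vartheta-\sin2\vartheta),\qquad \vartheta=\arccos\sqrt{\beta/\beta_*},\qquad 1\le\beta\le\beta_*, \tag{1.2}$$

with $p(\beta)=0$ for $\beta\ge\beta_*$. This is the fraction of a disk that lies outside a concentric regular hexagon of $\beta$ times its area. In particular $p(1)=0.0372\ldots$. We prove the following two statements for each fixed $s>-2$.

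- If $Z_N$ is a minimum energy system, $1\le\beta\le\beta_*$ and $N$ is large, then $A_t(Z_N)$ has at least $p(\beta)n-N^{1-c}$ eigenvalues below $\exp(-N^c)$. The same holds for equilibria with $e_s\le N^{-\delta}$, where $\delta>0$ is fixed (Theorem 5.2).
- If $e_s(Z_N)\to0$ and $N/n\to\beta\in[1,\infty)$, then the eigenvalue distribution of $A_t(Z_N)$ tends to $p\delta_0+(1-2p)\delta_1+p\delta_2$ with $p=p(\beta)$ (Theorem 5.3).

The second statement shows that the proportion $p(\beta)$ in the first is exact.

The number $\beta_*$ is the classical threshold for sampling a disk spectrum on a triangular lattice, due to Petersen and Middleton [11]. Our main external input is that this lattice minimizes every Gaussian energy in the plane. This was conjectured by Cohn and Kumar [2] and proved in the preprint [9]. Its consequences for Riesz energies go back to Petrache and Serfaty [12]. For stability, uniqueness and rigidity of the lattice see [4, 7, 20]. Appendix B of [19] bounds the number of defects for the logarithmic energy on the sphere, under hypotheses on auxiliary functions. The local lattice structure in section 3 is a result of this kind. We prove it here because we need a power rate for all $s>-2$.

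Closeness to a lattice with a power rate gives only polynomially small eigenvalues. The main new step is to show that, on most patches, the displacement of an equilibrium from the lattice agrees with a holomorphic function up to an error $\exp(-N^c)$.

In section 2, we compare the Gaussian energies of $Z_N$ with those of the lattice. In section 3, we deduce that most points are centers of large triangular patches. In section 4, we construct the holomorphic displacement. In section 5, we prove the two statements above. In section 6, we apply them to weighted least squares, to the divergence of interpolation and to extremal systems.

Throughout, $s>-2$ is fixed and $N$ is large. Positive constants $C$ and $c$ may change from line to line. We write $z\cdot z=\sum z_j^2$ also for complex vectors, and $g_\alpha(z)=e^{-\alpha z\cdot z}$. We let $\Lambda\subset R^2$ be the triangular lattice of minimal distance 1. It has density $\rho=2/\sqrt3$, and $|v|^2$ is an integer for every $v\in\Lambda$. The dual lattice is $\Lambda^*=\{q:q\cdot\Lambda\subset2\pi\mathbb Z\}$. Its Voronoi cell $\mathcal H$ is a regular hexagon of area $4\pi^2\rho$.

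## 2. Gaussian energies

We rescale the points to have density $\rho$. Let $R=(N/4\pi\rho)^{1/2}$, let $S_R$ be the sphere of radius $R$, and let $X=\{x_i=Rz_i\}$. Put

$$\nu=\sum_i\delta_{x_i}-\rho\,dS,\qquad \Theta(\alpha)=\frac1N\sum_{i,j}g_\alpha(x_i-x_j),\qquad \theta(\alpha)=\sum_{v\in\Lambda}g_\alpha(v),$$

where $dS$ is area on $S_R$. Since $g_\alpha$ is positive definite,

$$\Delta(\alpha):=\frac1N\iint g_\alpha(x-y)\,d\nu(x)d\nu(y)=\Theta(\alpha)-\frac{\pi\rho}\alpha\big(1-e^{-4\alpha R^2}\big)\ge0. \tag{2.1}$$

Poisson summation gives

$$0\le\theta(\alpha)-\pi\rho/\alpha\le Ce^{-c/\alpha},\qquad 0<\alpha\le1. \tag{2.2}$$

Let $d\mu(\alpha)=\alpha^{s/2-1}d\alpha$, and define

$$D(\alpha)=\Delta(\alpha)-\big(\theta(\alpha)-\pi\rho/\alpha\big),\qquad \mathcal J(X)=\int_0^\infty D\,d\mu .$$

The integral converges at 0 because $\nu$ has mass zero. For $s>-2$ we have

$$k_s(r)=\frac1{2\Gamma(1+s/2)}\int_0^\infty(e^{-\alpha r^2}-e^{-\alpha})\,d\mu(\alpha),\qquad k_s(Rr)=R^{-s}k_s(r)+k_s(R).$$

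Hence, for a constant $C_s>0$,

$$\mathcal J(X)-\min\mathcal J=C_s\,e_s(Z_N). \tag{2.3}$$

We use the following special case of universal optimality.

**THEOREM 2.1.** ([9, Theorem 1.1]) *Let $\mathcal C\subset R^2$ be a periodic configuration of density $\rho\tau$, and let $\alpha>0$. The average over $y\in\mathcal C$ of $\sum_{y'\in\mathcal C}g_\alpha(y-y')$ is at least $\theta(\alpha/\tau)$.*

By continuity, repeated points may be allowed.

### 2.1. Lower bound

**PROPOSITION 2.2.** *For every $X$, the negative part of $D$ satisfies $\int D^-d\mu\le CN^{-1/5}$.*

*Proof.* Let $\alpha\ge\log^{-2}N$ and $\ell=R^{2/3}$. Let $\Omega$ be the part of the upper hemisphere above the square $[-\ell/2,\ell/2]^2$. Orthogonal projection, followed by a dilation by a suitable factor $\sigma=1+CR^{-2/3}$, does not decrease distances in $\Omega$.

Rotate $X$ at random and map the points that fall in $\Omega$ to the plane in this way. Repeat them periodically, with period $P=\sigma\ell+\log^2N$ in both directions. Let $\rho\tau$ be the resulting density. The interactions between one period and all the others sum to at most $CN^2e^{-\log^2N}$. Theorem 2.1 therefore gives

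$$\sum_{x_i,x_j\in\Omega}g_\alpha(x_i-x_j)\ge\rho P^2\,\tau\theta(\alpha/\tau)-CN^2e^{-\log^2N}.$$

The expectation of the left side is at most $\rho|\Omega|\Theta(\alpha)$. The expectation of $\tau$ is $\bar\tau=|\Omega|/P^2=1+O(R^{-2/3}\log^2N)$. Each function $\tau e^{-\alpha|v|^2/\tau}$ is convex in $\tau\ge0$, so Jensen's inequality yields

$$\Theta(\alpha)\ge\theta(\alpha/\bar\tau)-N^{-1}\ge\theta(\alpha)-C\alpha^{-1}|1-\bar\tau|-N^{-1}.$$

Thus $D\ge\Theta-\theta\ge-N^{-1/4}$, which we use for $\log^{-2}N\le\alpha\le\log^2N$. For smaller $\alpha$ we have $D\ge-Ce^{-c/\alpha}$ by (2.1) and (2.2). For larger $\alpha$ we have $D\ge1-\theta\ge-Ce^{-\alpha}$. Integration gives the result. □

### 2.2. Upper bound

The next construction modifies the zonal partitions of [13]. See [15] for another construction with triangular patches.

**PROPOSITION 2.3.** *There is $a=a(s)\in(0,1/5]$ such that $\min\mathcal J\le CN^{-a}$.*

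*Proof.* Let $J=\lfloor\pi\rho R\rfloor$ and $N_j=\lfloor N\sin^2(\pi j/2J)\rfloor$. For $1\le j\le J$ put $n_j=N_j-N_{j-1}$ and $\vartheta_j=\pi(j-\frac12)/J$. Then $n_j=2\pi R\sin\vartheta_j+O(1)$ and $n_j\ge2$.

Group the indices with $\sin\vartheta_j\ge R^{-1/4}$ into blocks of $\lfloor R^{1/4}\rfloor$ consecutive indices, leaving out an incomplete block. In each block, replace every $n_j$ by the integer part of the block mean, and add the remainder to the last one. This preserves the block sums and changes each $n_j$ by a factor $1+O(R^{-1/2})$.

Cut $S_R$ into consecutive zones of areas $n_j/\rho$. Cut the $j$th zone by meridians into $n_j$ congruent cells, shifting every second zone by half a cell. Place a point $x_i$ at the center of each cell, in the coordinates longitude and height. The cells have area $1/\rho$ and bounded diameter, and the points are $c$-separated.

*Small $\alpha$.* Write $\nu=\sum\nu_i$, where $\nu_i$ is the part belonging to the $i$th cell. It has mass zero. Area is uniform in longitude and height, so the first moment $m_i$ of $\nu_i$ is $O(1/n_j)$ in the $j$th zone. Hence $\sum|m_i|^2\le C\log N$. For $\alpha\le1$, Taylor's formula in both variables gives

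$$\Big|\iint g_\alpha(x-y)\,d\nu_i\,d\nu_k\Big|\le C\alpha\,(|m_i|+\sqrt\alpha)(|m_k|+\sqrt\alpha)\,g_{\alpha/2}(x_i-x_k).$$

Separation gives $\sum_kg_{\alpha/2}(x_i-x_k)\le C\min(\alpha^{-1},N)$. Consequently

$$D(\alpha)\le\Delta(\alpha)\le CN^{-1}\alpha\min(\alpha^{-1},N)(\log N+\alpha N)\le C\alpha\log N. \tag{2.4}$$

*Large $\alpha$.* Let $\ell=R^{1/20}$ and $\alpha\ge1/\ell$. Within a block, apart from its last zone, the points form an exact lattice in longitude and height. Neighbors in a zone are $1+O(R^{-1/2})$ apart, and the zones have width $\sqrt3/2+O(R^{-1/2})$. So if a point lies in a block and is more than $2\ell$ zones from its ends, its distances to the points within distance $\ell$ are those of $\Lambda$, up to factors $1+O(R^{-1/2})$. The points farther away contribute at most $Ne^{-\alpha\ell^2}$ to its Gaussian sum.

The remaining points form a fraction $O(R^{-1/5})$ of $X$. By separation, each has Gaussian sum at most $1+C\alpha^{-1}e^{-c\alpha}$. Therefore

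$$D(\alpha)\le CR^{-1/5}\alpha^{-1}e^{-c\alpha},\qquad\alpha\ge1/\ell. \tag{2.5}$$

Integrating (2.4) and (2.5), and using $s>-2$, we get $\mathcal J\le C\ell^{-1-s/2}\log N+CR^{-1/5}\ell^2$. □

Combining (2.3) with the two propositions gives the main estimate of this section.

**THEOREM 2.4.** *For every $Z_N$, we have $\int_0^\infty|D|\,d\mu\le C(e_s(Z_N)+N^{-a})$.*

## 3. Triangular patches

In this section we assume $e_s(Z_N)+N^{-a}\le\eta\le\eta_0$, where $\eta_0$ is a small constant. We put $\epsilon=\eta^{c_0}$, where the constant $c_0\in(0,1/4]$ is fixed in the next proof. Note that $\epsilon\ge1/R$.

Write $d_{ij}=|x_i-x_j|^2$. Two points are *neighbors* if $|d_{ij}-1|\le\epsilon$. A pair $i\ne j$ is *faulty* if $d_{ij}\le3/2$ and the points are not neighbors. Let $X'$ be the set of points that belong to no faulty pair. A point of $X'$ is at distance at least $\sqrt{1-\epsilon}$ from every other point of $X$. We call it *regular* if it has exactly six neighbors in $X'$.

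**PROPOSITION 3.1.** *All but $C\epsilon N$ points of $X$ are regular.*

*Proof.* The function $F=\Theta-\theta$ is holomorphic for $\operatorname{Re}\alpha>0$. Theorem 2.4 gives $\int_{1/4}^2|F|\,d\alpha\le C\eta$. Since $\Theta$ is decreasing, $\Theta(1/2)\le C$, and so $|F|\le C$ for $\operatorname{Re}\alpha\ge1/2$. Hence $F'$ is bounded on $[1,2]$, and $|F|\le C\eta^{1/2}$ there. The two-constants theorem, in this half-plane slit along $[1,2]$, gives

$$|F(1+iy)|\le C\eta^c\le\epsilon^3,\qquad|y|\le2\pi, \tag{3.1}$$

provided that $c_0$ and $\eta_0$ are small.

Squared lengths in $\Lambda$ are integers, so $\theta(1+2\pi i)=\theta(1)$ and

$$\frac1N\sum_{i,j}e^{-d_{ij}}(1-\cos2\pi d_{ij})=F(1)-\operatorname{Re}F(1+2\pi i)\le2\epsilon^3 .$$

Thus the pairs with $\operatorname{dist}(d_{ij},\mathbb Z)>\epsilon$ contribute at most $C\epsilon$ to $\Theta(1)$. Next, average $F(1+iy)e^{iky}$ over $|y|\le\pi$ for $k=0,1$. By (3.1),

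$$\frac1N\sum_{i,j}e^{-d_{ij}}\frac{\sin\pi(d_{ij}-k)}{\pi(d_{ij}-k)}=a_ke^{-k}+O(\epsilon^3),\qquad a_0=1,\quad a_1=6.$$

If $d_{ij}$ is within $\epsilon$ of an integer $k'$, the quotient equals $\delta_{kk'}+O(\epsilon)$. Since $\Theta(1)\le C$, we obtain

$$\#\{(i,j):|d_{ij}-k|\le\epsilon\}=(a_k+O(\epsilon))N,\qquad k=0,1.$$

The case $k=0$ includes the $N$ diagonal pairs. It follows that there are $O(\epsilon N)$ faulty pairs, and that $|X\setminus X'|=O(\epsilon N)$.

Divide $R^3$ into cubes of side $1/2$, and let $b_Q$ count the points of $X\setminus X'$ in the cube $Q$. Any two points in a cube form a faulty pair, so $\sum b_Q^2=O(\epsilon N)$. The number of pairs of neighbors that meet $X\setminus X'$ is at most $C\sum(b_Q^2+b_Q)=O(\epsilon N)$. Hence $X'$ contains $(6-O(\epsilon))N$ ordered pairs of neighbors.

The neighbors in $X'$ of a point of $X'$ subtend angles at least $\pi/3-O(\epsilon)$ in its tangent plane. So there are at most six of them, and the result follows. □

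For a point $x\in X$, we use orthonormal coordinates in which $x=(0,0,R)$, and the chart

$$\Phi(y)=\big(y,\sqrt{R^2-y\cdot y}\big).$$

The next argument is of a type that is standard in crystallization proofs; see [17].

**PROPOSITION 3.2.** *Let $10\le L\le\epsilon^{-1/4}$. For all but $CL^2\epsilon N$ points $x\in X$, the coordinates can be chosen so that there are points*

$$x_v=\Phi(v+u_v)\in X',\qquad v\in\Lambda,\ |v|\le L,\qquad u_0=0,\quad|u_v|\le CL^2\epsilon. \tag{3.2}$$

*These points include every point of $X$ within distance $L-1$ of $x$.*

*Proof.* Since $X'$ is separated, all but $CL^2\epsilon N$ points $x$ have only regular points within distance $4L$. Fix such an $x$ and project these points onto its tangent plane. Distances change by factors $1+O(L^2/R^2)=1+O(\epsilon)$.

The six angles at each projected point are at least $\pi/3-O(\epsilon)$, so they all equal $\pi/3+O(\epsilon)$. The vectors to its neighbors thus form a regular unit hexagon up to $O(\epsilon)$. The hexagons of two neighboring points share a direction, so they agree up to $O(\epsilon)$.

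Align the hexagon of $x$ with $\Lambda$. Given $v$, choose a lattice path from 0 to $v$ with at most $2L$ steps, and follow it through neighboring points. After $k$ steps the error in direction is $O(k\epsilon)$ and the error in position is $O(k^2\epsilon)$. This gives (3.2).

Finally, a projected point $y$ with $|y|\le L-1$ is within $1/\sqrt3$ of some $v$ with $|v|\le L$. By separation, $y=v+u_v$. □

We call the points (3.2) the *patch* of $x$.

## 4. Holomorphic approximation of the displacement

We now assume that $Z_N$ is an equilibrium with $e_s(Z_N)\le N^{-\delta}$. We may then take $\eta$ and $\epsilon$ to be fixed negative powers of $N$. Let

$$M=\lfloor N^b\rfloor,\qquad L=M^{C_0}.$$

We shall choose first $C_0$ large and then $b>0$ small. The exponents $C$ in bounds of the form $M^C$ or $L^C$ do not depend on these choices.

Split the interaction at $\alpha=M^{-2}$. The short range part is

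$$h(d)=\int_{M^{-2}}^\infty e^{-\alpha d}\,d\mu(\alpha),\qquad V(y)=h(y\cdot y).$$

Since $s>-2$, we have, for $j\ge1$ and $\operatorname{Re}d\ge1/2$,

$$|h^{(j)}(d)|\le C_j\,e^{-\operatorname{Re}d/M^2}. \tag{4.1}$$

### 4.1. The linearized operator

A *convolution* is an operator $(Bu)(z)=\sum_{w\in\Lambda}B_wu(z+w)$ with finitely many nonzero $2\times2$ coefficients. Its *range* is the largest $|w|$ that occurs, and $\|B\|_1=\sum\|B_w\|$. It acts on functions of $z\in\mathbb C^2$ as well as on functions on $\Lambda$. Put $\psi=M^{-2}g_{M^{-2}}$ and

$$(Hu)(z)=\sum_{0<|w|\le M^2}\nabla^2V(w)\big(u(z)-u(z+w)\big),\qquad(\Psi u)(z)=\sum_{|w|\le M^2}\psi(w)u(z+w).$$

**PROPOSITION 4.1.** *There are convolutions $S$ and $Q$ of range at most $M^C$ such that*

$$Q(H+\Psi)=I-S,\qquad\|S\|_1\le1/8,\qquad\|Q\|_1\le M^C.$$

*Proof.* For $k\in R^2$ let

$$H_\alpha(k)=\sum_{w\in\Lambda}(1-\cos k\cdot w)\nabla^2g_\alpha(w),\qquad r(k)=\operatorname{dist}(k,\Lambda^*).$$

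Let $k\in\mathbb Q\Lambda^*$ with $2k\notin\Lambda^*$, and let $e\in R^2$. The configuration $\{v+\tau e\cos k\cdot v:v\in\Lambda\}$ is periodic and has density $\rho$. The second derivative at $\tau=0$ of its Gaussian energy per point is $e^TH_\alpha(k)e$. By Theorem 2.1 and continuity, $H_\alpha(k)\succeq0$ for all $k$ and $\alpha$.

For large $\alpha$ we need more. We have $\nabla^2g_\alpha(w)=(4\alpha^2ww^T-2\alpha I)e^{-\alpha|w|^2}$ and $1-\cos k\cdot w\le r(k)^2|w|^2/2$. Any two of the three unit directions of $\Lambda$ form a basis. Hence at least two of them satisfy $1-\cos k\cdot w\ge c\,r(k)^2$, and

$$\sum_{|w|=1}(1-\cos k\cdot w)\,ww^T\succeq c\,r(k)^2I.$$

This gives $H_\alpha(k)\succeq c\alpha^2e^{-\alpha}r(k)^2I$ for all large $\alpha$. After integration in $\alpha$ and truncation by (4.1), the Fourier symbol of $H$ is at least $(c\,r(k)^2-e^{-M^2/2})I$.

By Poisson summation, the symbol of $\Psi$ is at least $\pi\rho e^{-M^2r(k)^2/4}-e^{-M^2/2}$. So the symbol of $B=H+\Psi$ is symmetric and lies between $cM^{-2}I$ and $M^CI$.

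Choose $\tau=M^{-C_1}$ so that the symbol of $I-\tau B$ lies between 0 and $(1-M^{-C_2})I$. Let $m=\lceil M^{C_2+1}\rceil$ and

$$S=(I-\tau B)^m,\qquad Q=\tau\sum_{j<m}(I-\tau B)^j.$$

Both have range at most $mM^2$. Each coefficient of a convolution is bounded by the supremum of its symbol. Hence $\|S\|_1\le M^Ce^{-M}$ and $\|Q\|_1\le M^C$. □

### 4.2. The long range force

Let $\varphi_\alpha=g_\alpha*\nu$, which is an entire function on $\mathbb C^3$. In the chart at $x$, put

$$F(y)=\int_0^{M^{-2}}\nabla_y\big[\varphi_\alpha(\Phi(y))\big]\,d\mu(\alpha),\qquad\mathcal D_r=\{z\in\mathbb C^2:|\operatorname{Re}z|<r,\ |\operatorname{Im}z|<M\}.$$

**PROPOSITION 4.2.** *All but $CL^2\epsilon N$ points $x\in X$ have a patch (3.2), and are such that $\|\nabla F\|\le C\epsilon$ within distance 1 of $\mathcal D_{L/2}$.*

*Proof.* Let $\alpha\le M^{-2}$ and $p_\alpha=g_{2\alpha}*\nu$. In $R^3$ we have $g_{2\alpha}*g_{2\alpha}=(\pi/4\alpha)^{3/2}g_\alpha$. Therefore

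$$\varphi_\alpha=(4\alpha/\pi)^{3/2}g_{2\alpha}*p_\alpha,\qquad\|p_\alpha\|_{L^2(R^3)}^2=(\pi/4\alpha)^{3/2}N\Delta(\alpha).$$

For $x'\in X'$ define $W_\alpha(x')=\big(\alpha^{3/2}(g_\alpha*p_\alpha^2)(x')\big)^{1/2}$. The Cauchy–Schwarz inequality gives $|\varphi_\alpha(z)|\le CW_\alpha(x')$ for complex $z$ with $|z-x'|\le10\alpha^{-1/2}$. By Cauchy's estimates, the derivatives of order $j=1,2$ are at most $C\alpha^{j/2}W_\alpha(x')$ when $|z-x'|\le5\alpha^{-1/2}$.

Since $X'$ is separated, $\sum_{x'\in X'}g_\alpha(x'-y)\le C\min(\alpha^{-1},N)$ for all $y\in R^3$. Hence

$$\frac1N\sum_{x'\in X'}W_\alpha(x')^2\le C\min(\alpha^{-1},N)\,\Delta(\alpha).$$

Put $W(x')=\int_0^{M^{-2}}(\alpha+\alpha^{1/2}/R)\,W_\alpha(x')\,d\mu(\alpha)$. By (2.2) and Theorem 2.4,

$$\frac1N\sum_{x'\in X'}W(x')\le C\int_0^{M^{-2}}(\alpha\Delta)^{1/2}d\mu\le C\Big(\int_0^{M^{-2}}\Delta\,d\mu\Big)^{1/2}\le C\eta^{1/2}\le C\epsilon^2.$$

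Thus $W>\epsilon$ at no more than $C\epsilon N$ points of $X'$. Discard every $x$ whose patch contains such a point. This removes at most $CL^2\epsilon N$ further centers.

For a remaining $x$ and $y$ in the stated set, $\Phi(y)$ is within $5M\le5\alpha^{-1/2}$ of a point $x'$ of the patch. The first and second derivatives of $\Phi$ are $O(1)$ and $O(1/R)$. So $\|\nabla F(y)\|\le CW(x')\le C\epsilon$. □

We call the points $x$ of Proposition 4.2 *good*.

### 4.3. The displacement

**THEOREM 4.3.** *For suitable $C_0$ and $b$, every good point has a holomorphic map $U:\mathcal D_{L/4}\to\mathbb C^2$ with $|U|\le\epsilon^{1/2}$ and*

$$|u_v-U(v)|\le e^{-M},\qquad v\in\Lambda,\ |v|<L/4.$$

*Proof.* Let $d(y,y')=(\Phi(y)-\Phi(y'))\cdot(\Phi(y)-\Phi(y'))$ and $K(y,y')=\nabla_y[h(d(y,y'))]$. Define

$$\mathcal N(U)(z)=\sum_{0<|w|\le M^2}K\big(z+U(z),\,z+w+U(z+w)\big)+F(z+U(z))-(HU)(z).$$

The uniform part of $\nu$ exerts no tangential force, and a point exerts no Gaussian force on itself. By (4.1), the omitted short range terms are at most $e^{-M^2/2}$ in total. The equilibrium condition at $x_v$ therefore reads

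$$(Hu)_v+\mathcal N(u)_v=O(e^{-M^2/2}),\qquad|v|<L/2. \tag{4.2}$$

Let $z\in\mathcal D_{L/2}$, and let the values of $U$ be at most $\epsilon^{1/2}$ in norm. In each term of the sum, $y-y'=-w+O(\epsilon^{1/2})$, *even when $z$ is not real*. Also $d(y,y')$ differs from $(y-y')\cdot(y-y')$ by $O(L^4/R^2)$, and so do their first two derivatives. For small $b$ we thus have $\operatorname{Re}d\ge1/2$, and $\mathcal N(U)(z)$ is holomorphic in $z$ and in the values of $U$.

If $K$ is replaced by $\nabla V(y-y')$, the sum vanishes at $U=0$ by symmetry, and its linearization is $HU$. Together with (4.1) and Proposition 4.2, this gives

$$\operatorname{Lip}\mathcal N\le L^C\epsilon^{1/2},\qquad|\mathcal N(0)(z)|\le L^C\epsilon, \tag{4.3}$$

in the supremum norm. For the second bound we use $F(z)=F(0)+O(L\epsilon)$. We also use $|F(0)|\le L^C\epsilon$, which follows from (4.2) at $v=0$ and (3.2).

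Now put $U_*(z)=\sum_{|v|\le L}\psi(z-v)u_v$. This function is entire, and $|U_*|\le CL^2\epsilon$ for $|\operatorname{Im}z|\le M$. At lattice points with $|v|<L/2$ it equals $(\Psi u)_v+O(e^{-M^2/2})$. Define

$$T(U)=SU+Q\big(U_*-\mathcal N(U)\big).$$

The value $T(U)(z)$ depends only on $z$ and on the values $U(z+w)$ with $w\in\Lambda$ and $|w|\le\ell$, where $\ell=M^C$. Add $\Psi u$ to both sides of (4.2) and apply $Q$. Proposition 4.1 gives

$$u_v=T(u)_v+O(M^Ce^{-M^2/2}),\qquad|v|<L/2-\ell. \tag{4.4}$$

Choose $C_0$ so that $L\ge8M\ell$. Then choose $b$ so small that $L^C\epsilon^{1/2}\to0$ for each of the finitely many exponents $C$ that occur. By (4.3), $T$ has Lipschitz constant at most $1/4$ on functions bounded by $\epsilon^{1/2}$, and $|T(0)|\le\epsilon^{1/2}/2$.

All shifts in $T$ are real. So for $\ell<r\le L/2$, the map $T$ takes holomorphic functions on $\mathcal D_r$ bounded by $\epsilon^{1/2}$ to holomorphic functions on $\mathcal D_{r-\ell}$ with the same bound. The imaginary width does not shrink.

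Take $U=T^M(0)$. It is holomorphic on $\mathcal D_{L/4}$. Comparing the iterates with (4.4) at lattice points gives $|u_v-U(v)|\le4^{-M}+O(M^Ce^{-M^2/2})\le e^{-M}$. □

## 5. Eigenvalues of the Gram matrix

Let $\omega=(t+1)/R$. The disk $|\xi|\le\omega$ has area $|\mathcal H|/\beta$. For $\beta\ge1$ it does not contain a vertex of $\mathcal H$, so no three of its translates by $\Lambda^*$ have a common point. By (1.2), the proportions of $\mathcal H$ covered by 0, 1 and 2 of these translates are

$$1-\frac{1-p(\beta)}\beta,\qquad\frac{1-2p(\beta)}\beta,\qquad\frac{p(\beta)}\beta. \tag{5.1}$$

We identify $\mathbb P_t$ with the polynomials of degree at most $t$ on $S_R$.

### 5.1. Small eigenvalues

We keep the assumptions of section 4, and suppose that $1\le\beta\le\beta_*$. Put $\chi=g_{1/M}$ and $\gamma=M^{-1/4}$. The next proposition shows that data oscillating at an uncovered frequency are almost orthogonal to all polynomials.

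**PROPOSITION 5.1.** *Let $x$ be good, and let $\xi\in\mathcal H$ with $|\xi|\ge\omega+\gamma$. If $f\in\mathbb P_t$ and $\|f\|_\infty\le1$, then*

$$\Big|\sum_{|v|\le M}\chi(v)e^{i\xi\cdot v}f(x_v)\Big|\le M^Ce^{-M^{1/4}}.$$

*Proof.* A point $z\in\mathbb C^3$ with $z\cdot z=R^2$ can be written as $R(e_1\cos i\tau+e_2\sin i\tau)$, where $e_1,e_2$ are real orthonormal vectors and $R\sinh\tau=|\operatorname{Im}z|$. On the corresponding great circle, $f$ is a trigonometric polynomial of degree at most $t$. Hence $|f(z)|\le e^{t\tau}\le e^{\omega|\operatorname{Im}z|}$.

It follows that $\tilde f(z)=f(\Phi(z+U(z)))$ is holomorphic on $\mathcal D_{4M}$, with

$$|\tilde f(z)|\le Ce^{\omega|\operatorname{Im}z|}.$$

By Theorem 4.3 and Cauchy's estimate, $f(x_v)=\tilde f(v)+O(e^{-M})$.

Let $\zeta$ be a fixed smooth function that equals 1 on $|y|\le2$ and vanishes for $|y|\ge3$. Put $\phi(y)=\zeta(y/M)\chi(y)\tilde f(y)$. Up to an error $O(M^2e^{-M})$, the sum to be estimated is

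$$\sum_{v\in\Lambda}\phi(v)e^{i\xi\cdot v}=\rho\sum_{q\in\Lambda^*}\hat\phi(q-\xi).$$

Each $k=q-\xi$ satisfies $|k|\ge\omega+\gamma$. With $\mathcal L$ the square of the Laplacian, we have

$$|k|^4\hat\phi(k)=\int\mathcal L\phi(y)\,e^{-ik\cdot y}dy.$$

Take the square of side $2M$, centered at 0, with one side parallel to $k$. The integral outside it is $O(M^2e^{-M/2})$. Inside it, $\mathcal L\phi=\mathcal L(\chi\tilde f)$. This function is holomorphic, and Cauchy's estimates give

$$|\mathcal L(\chi\tilde f)(z)|\le Ce^{\omega|\operatorname{Im}z|-|\operatorname{Re}z|^2/2M},\qquad|\operatorname{Re}z|\le2M,\quad|\operatorname{Im}z|\le\sqrt M.$$

Shift the square by $-i\sqrt M\,k/|k|$. The two lateral faces contribute $O(M^2e^{-M/2})$. The shifted square contributes at most $CMe^{-(|k|-\omega)\sqrt M}\le CMe^{-M^{1/4}}$. Thus $|\hat\phi(k)|\le M^Ce^{-M^{1/4}}|k|^{-4}$, and we may sum over $q$. □

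**THEOREM 5.2.** *Let $s>-2$ and $\delta>0$. There are $c>0$ and $N_0$, depending only on $s$ and $\delta$, with the following property. Suppose that $N\ge N_0$, that $1\le\beta\le\beta_*$, and that $Z_N$ is an equilibrium with $e_s(Z_N)\le N^{-\delta}$. Then $A_t(Z_N)$ has at least $p(\beta)n-N^{1-c}$ eigenvalues in $[0,\exp(-N^c)]$. In particular, this holds for every minimum energy system.*

*Proof.* Let $\Xi=\{\xi\in\mathcal H:|\xi|\ge\omega+\gamma\}$. For good $x$ and $\xi\in\mathcal H$, let $a_{x,\xi}\in\mathbb C^{X'}$ be the unit vector proportional to $\chi(v)e^{i\xi\cdot v}$ at the points $x_v$ with $|v|\le M$, and zero elsewhere. Put

$$P=\sum_{x\text{ good}}\frac1{|\mathcal H|}\int_\Xi a_{x,\xi}a_{x,\xi}^*\,d\xi .$$

We claim that $0\preceq P\preceq I$. Enlarging $\Xi$ to $\mathcal H$ increases $P$ and, by orthogonality of the exponentials, makes it diagonal. The diagonal entry at $y\in X'$ is then

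$$\sum_x\chi(v(x,y))^2\Big/\sum_{|v|\le M}\chi(v)^2 .$$

Here $v(x,y)$ is the label of $y$ in the patch of $x$, and $x$ runs over the good points with $|v(x,y)|\le M$.

All these points $x$ lie in the patch of any one of them. Fix one such patch, and denote its labels by $w(\cdot)$. The integers $|v(x,y)|^2$ and $|w(x)-w(y)|^2$ both equal $|x-y|^2+o(1)$, so they are equal. Since $w$ is injective, the diagonal entry is at most 1. This proves the claim.

By (5.1) and Proposition 4.2,

$$\operatorname{tr}P\ge\Big(1-\frac{1-p(\beta)}\beta-C\gamma-CL^2\epsilon\Big)N.$$

Let $G'$ be the principal submatrix of $G_t$ indexed by $X'$. Since $\|f\|_\infty\le(t+1)\|f\|_{L^2}$ on $\mathbb P_t$, Proposition 5.1 gives $\|Ya_{x,\xi}\|\le(t+1)M^Ce^{-M^{1/4}}$ for $\xi\in\Xi$. Therefore $\operatorname{tr}(PG')\le e^{-M^{1/4}}$.

Let $\Pi$ be the spectral projection of $G'$ for the eigenvalues at most $e^{-M^{1/4}}$. Then $\operatorname{tr}(P(I-\Pi))\le1$, so $\operatorname{rank}\Pi\ge\operatorname{tr}P-1$. For a small $c>0$, we have found a real subspace $\mathcal V$ of vectors supported on $X'$ such that

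$$\dim\mathcal V\ge N-n+p(\beta)n-N^{1-c},\qquad a^TG_ta\le e^{-N^c}\|a\|^2\quad\forall a\in\mathcal V. \tag{5.2}$$

The spectrum of $G_t$ consists of that of $A_t$ and $N-n$ zeros. The min-max principle completes the proof. □

### 5.2. The limiting distribution

The next result needs neither equilibrium nor a rate for the energy excess.

**THEOREM 5.3.** *Let $s>-2$. Suppose that $t\to\infty$, $N/n\to\beta\in[1,\infty)$ and $e_s(Z_N)\to0$. Then, with $p=p(\beta)$,*

$$\frac1n\sum_{j=1}^n\delta_{\lambda_j(A_t(Z_N))}\longrightarrow p\,\delta_0+(1-2p)\,\delta_1+p\,\delta_2\qquad\text{weakly}.$$

*Proof.* Write $\omega$ for the limit of $(t+1)/R$. Fix $0<\sigma<1/2$ and a smooth $\zeta:[0,\infty)\to[0,1]$ that equals 1 on $[0,1-\sigma]$ and vanishes on $[1,\infty)$. With $P_l$ the Legendre polynomials, define

$$\tilde G_{ij}=\frac1N\sum_l\zeta(l/t)(2l+1)P_l(z_i\cdot z_j)$$

for $x_i,x_j\in X'$, and $\tilde G_{ij}=0$ otherwise. The addition theorem and Proposition 3.1 give

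$$\operatorname{rank}(G_t-\tilde G)\le(C\sigma+o(1))N. \tag{5.3}$$

We use two classical facts. The localization of smoothed kernels [3, section 2.6] gives $|\tilde G_{ij}|\le C_\zeta(1+|x_i-x_j|)^{-3}$. The Mehler–Heine formula [16, Theorem 8.1.1] gives $P_l(\cos(r/l))\to J_0(r)$ locally uniformly. So for points of $X'$ at bounded distance,

$$\tilde G_{ij}=\frac1{|\mathcal H|}\int_{R^2}\zeta(|k|/\omega)\,e^{ik_1|x_i-x_j|}\,dk+o(1).$$

On $\Lambda$, convolution with this limiting kernel has symbol $m_\zeta(k)=\sum_{q\in\Lambda^*}\zeta(|k-q|/\omega)$.

Fix an integer $r\ge1$. Since $X'$ is separated, the rows of $\tilde G$ are uniformly summable. The terms of $(\tilde G^r)_{ii}$ that involve a point farther than $L-1$ from $x_i$ total $O(1/L)$. Apply Proposition 3.2 with $L$ fixed, let $N\to\infty$, and then let $L\to\infty$. We obtain

$$\frac1N\operatorname{tr}\tilde G^r\to\frac1{|\mathcal H|}\int_{\mathcal H}m_\zeta(k)^r\,dk.$$

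The matrices $\tilde G$ are uniformly bounded, so their eigenvalue distributions converge to the distribution of $m_\zeta$.

By (5.3) and interlacing, the distribution functions of $G_t$ and $\tilde G$ differ by at most $C\sigma+o(1)$. Letting $\sigma\to0$, we find that the distribution for $G_t$ tends to the masses (5.1) at 0, 1 and 2. It remains to remove $N-n$ zero eigenvalues and renormalize. □

## 6. Interpolation and least squares approximation on the sphere

The optimization problem in [1] allows weights to vary as well as points. At minimum energy points, no choice of weights removes the ill conditioning.

**COROLLARY 6.1.** *Fix $\beta_0<\beta_*$. Under the assumptions of Theorem 5.2, if $\beta\le\beta_0$ and $N$ is large, then*

$$\kappa\big(Y\operatorname{diag}(w)Y^T\big)\ge\exp(N^c)$$

*for all nonzero $w\in R_+^N$. Here $c>0$ depends only on $s$ and $\delta$.*

*Proof.* Theorem 5.2 gives a unit vector $u$ with $\|Y^Tu\|^2\le Ne^{-N^c}$. The smallest eigenvalue of the weighted matrix is therefore at most $Ne^{-N^c}\sum w_i$. Its trace is $n\sum w_i$, so its largest eigenvalue is at least $\sum w_i$. Decreasing $c$ gives the result. □

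If $A_t(Z_N)$ is nonsingular, let $L_tF\in\mathbb P_t$ be the least squares approximation to a function $F$ at $Z_N$. For $N=n$ it is the interpolant. The next result is a Runge phenomenon for minimum energy points.

**COROLLARY 6.2.** *Fix $s>-2$, $\delta>0$ and $\beta_0<\beta_*$. For infinitely many $t$, let $Z_N$ be an equilibrium with $e_s(Z_N)\le N^{-\delta}$ and $1\le\beta\le\beta_0$, such that $A_t(Z_N)$ is nonsingular. Then the Lebesgue constants of $L_t$ are at least $\exp(N^c)$ for large $t$, and there is $F\in C^\infty(\mathbb S^2)$ with $\sup_t\|L_tF\|_{L^2}=\infty$.*

*Proof.* For large $t$, the space $\mathcal V$ in (5.2) has dimension greater than $N-n$. It therefore contains a unit vector of the form $a=Y^Tu$. Since $1=(Ya)^Tu$, we have

$$\|u\|\ge N^{-1/2}\exp(N^c/2).$$

The vector $a$ is supported on $X'$, whose points are isolated in $X$. A sum of disjoint bump functions gives $F_t$ with $F_t(z_i)=a_i$ for all $i$, $\|F_t\|_\infty\le1$ and $\|F_t\|_{C^k}\le C_kN^{k/2}$. The polynomial $L_tF_t$ has coefficient vector $u$. After decreasing $c$, this proves the first claim.

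It also shows that the maps $L_t:C^\infty\to L^2$ are not equicontinuous. The second claim follows from the Banach–Steinhaus theorem. □

Finally, maximizing the determinant and minimizing the energy are incompatible at the order $N^{1+s/2}$.

**COROLLARY 6.3.** *For every $s>-2$ there is $c>0$ such that every extremal system of $N=(t+1)^2$ points, with $t$ large, satisfies*

$$E_s(Z_N)\ge\min E_s+cN^{1+s/2}.$$

*Proof.* The mean of $\det(Y^TY)$ over independent uniform points is $N!$. So an extremal system has $\det G_t\ge N!/N^N\ge e^{-N}$.

Suppose that $e_s(Z_N)\to0$ along a sequence of extremal systems. By Theorem 5.3, for each $\sigma\in(0,1)$, eventually at least $p(1)N/2$ eigenvalues are below $\sigma$. For the other eigenvalues use $\log\lambda\le\lambda$ and $\operatorname{tr}G_t=N$. This gives $-1\le\frac12p(1)\log\sigma+1$, which is false for small $\sigma$. □

**Remark 6.1** The exponent $c$ in Theorem 5.2 is small, and we have not computed it or $N_0$. The results are asymptotic, and they do not predict the condition number at an individual degree computed in [1]. For $\beta\ge\beta_*$, Theorem 5.3 shows that all but $o(n)$ eigenvalues tend to 1, but it does not bound the extreme eigenvalues. The sublinear growth of the *minimal* condition number observed in [1] is not proved here.
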